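\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}


\begin{document}
\title{The exact number of second-moment experiments for fully model-free optimal control of discrete-time stochastic systems with multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract-}Primal-dual reinforcement learning for the stochastic linear quadratic regulator (SLQR) sees the plant through two matrices: the accumulated second moment of the state-input vector and its lag-one counterpart. Call one exact measurement of this pair an experiment. When the diffusion coefficients are known, one experiment determines the optimal gain. This paper finds how many are needed when they are unknown. Suppose that there are $n$ states, $m$ inputs and at most $N$ noise channels, that a stabilizing gain is given, and that the cost weights are announced after the experiments. The least number of experiments with which an adaptive, randomized learner finds the optimal gain of every such system with probability one is
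$$
s(n+m)-s(s-1)/2+1,\qquad s=\min\{N,m\}.
$$
Identification of the moment dynamics obeys the same formula with $s=\min\{N,n+m-1\}$. Thus a single-input system can be controlled optimally after $n+2$ experiments, although identifying it may take $(n+1)(n+2)/2$. For $N\ge m$ the minimum is attained by a fully model-free primal-dual algorithm. For a single noise whose coefficient matrix has rank $\rho\ge1$, identification takes exactly $\lfloor 2(n+m)/(\rho+1)\rfloor+1$ experiments, which is three when $\rho=n$ and $m\le n/2+1$.

\section{Introduction}

The linear quadratic regulator (LQR) goes back to Kalman \cite{kalman}, and its stochastic version to Wonham \cite{wonham}. Under multiplicative noise the optimal gain comes from a generalized algebraic Riccati equation (GARE), which involves the diffusion coefficients as well as the drift \cite{damm,koning}. A designer who has no model must therefore learn something about the noise.

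Several reinforcement learning (RL) and identification methods do this. Q-function methods for multiplicative noise were developed in \cite{coppensPI,lai}, and a model-free semidefinite design was given in \cite{guo}. The moment dynamics were identified by least squares in \cite{coppensID,xing}. A Q-function is a symmetric matrix of order $n+m$, and a regression for it, as in \cite{coppensPI}, requires $(n+m)(n+m+1)/2$ linearly independent second moments. The identification schemes also use a number of regressors that is quadratic in $n$. For noise-free LQR there is little to gain by avoiding identification: apart from a degenerate case, input-state data that determine the optimal gain determine the system \cite{waarde}.

The primal-dual framework was introduced by Lee and Hu \cite{lee} and extended to additive noise in \cite{liman}. It compresses all trajectories collected under one gain into an accumulated second moment $\widetilde S$ and an accumulated lag-one moment $W$. Jiang and Zhang \cite{jz} carried the framework over to multiplicative noise. Their algorithm measures a new pair $(\widetilde S,W)$ in every iteration and needs the diffusion coefficients, and they left the fully model-free primal-dual design open. The difficulty is that the Lyapunov equation for $\widetilde S$ reveals the value of the diffusion operator at one matrix, whereas the dual update uses its adjoint.

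This suggests a question that, as far as we know, has not been asked: how many pairs $(\widetilde S,W)$ does it take to replace knowledge of the diffusion? We call one exact measurement of the pair an experiment, and we assume, as in \cite{jz}, that one stabilizing gain is known. Put $\delta(s)=s(n+m)-s(s-1)/2$. The contributions are the following.

\begin{description}
\item[(1)] For any number of noise channels, $\delta(m)+1$ infinite-horizon experiments give a fully model-free primal-dual algorithm whose gains coincide with those of the model-based algorithm of \cite{jz}. The same data serve all iterations and all cost weights (Theorems \ref{thm:sdp} and \ref{thm:alg}). For fixed $m$ this number is linear in $n$.

\item[(2)] With at most $N$ channels and weights announced after the experiments, the optimal gain requires exactly $\delta(\min\{N,m\})+1$ experiments in the worst case. Identification requires exactly $\delta(\min\{N,n+m-1\})+1$ (Theorem \ref{thm:count}). The lower bounds hold for adaptive and randomized learners that succeed with probability one, with any gains and horizons. Hence control is cheaper than identification precisely when $N>m$ and $n\ge2$.

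\item[(3)] For the single-noise model of \cite{jz} with $\rank[C\ D]=\rho\ge1$, identification takes exactly $\lfloor2(n+m)/(\rho+1)\rfloor+1$ experiments (Theorem \ref{thm:single}). At the other extreme, let $m<n$ and let the diffusion operator be drawn from a density, with no restriction on the number of channels. Then $\delta(m)$ infinite-horizon experiments yield the optimal gain with probability zero, even if the drift and the weights are known in advance (Theorem \ref{thm:generic}).
\end{description}

The construction in (1) is elementary. It applies the idea of the fundamental lemma \cite{willems}, namely to replace a model by combinations of measured responses, to the semidefinite form of the SLQR problem \cite{coppensID,yao}. A similar reduction in the number of variables is used in model-based solvers for deterministic problems \cite{vandenberghe}. The upper bound for few channels uses a standard dimension count from phase retrieval and matrix recovery \cite{balan,rong}. In quantum tomography, a constant number of input states is known to characterize a unitary gate \cite{reich}, and topological lower bounds are known for nonadaptive measurements \cite{heinosaari}. Adaptivity needs a separate argument, since adaptively chosen continuous measurements can approximate a vector with far fewer queries than its dimension \cite{krieg}. The main work of this paper lies in the adaptive lower bounds and in the single-noise count.

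The paper is organized as follows. Section 2 formulates the problem. Section 3 gives the fully model-free primal-dual method. Section 4 determines the minimal numbers of experiments. Section 5 contains an example, and Section 6 concludes.

Notations: $\mathscr S_p$: the real symmetric $p\times p$ matrices; $A'$: the transpose of $A$; $\ip AB=\Tr(A'B)$, with norm $\|\cdot\|$; $\Phi^\top$: the adjoint of a linear map $\Phi$; $\mathcal E$: expectation; $e_i$: the $i$th unit vector. Throughout, $n,m,N\ge1$, $d=n+m$, and
$$
q=\delta(m)=mn+m(m+1)/2 .
$$
A matrix $S\in\mathscr S_d$ has blocks $S_{11}\in\mathscr S_n$, $S_{21}=S_{12}'$ and $S_{22}\in\mathscr S_m$. We write $\mathcal H_s^p$ for the positive semidefinite matrices in $\mathscr S_p$ of rank at most $s$. For $s\le p$, those of rank exactly $s$ form a smooth manifold of dimension $sp-s(s-1)/2$. Standard facts on the dimension of semialgebraic sets are taken from \cite{bcr}, and a set of negative dimension is empty.

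\section{Problem formulation and preliminaries}
\subsection{SLQR problem}

Consider the system
\begin{equation}\label{sys}
x_{k+1}=Ax_k+Bu_k+\sum_{i=1}^N(C_ix_k+D_iu_k)w_k^i,\qquad x_k\in\mathbb R^n,\ u_k\in\mathbb R^m,
\end{equation}
where the $w_k^i$ are independent with mean zero and variance one. Put $G_0=[A\ B]$ and $G_i=[C_i\ D_i]$. For $S\in\mathscr S_d$ define
$$
\Gamma(S)=\sum_{i=1}^NG_iSG_i',\qquad \Phi(S)=G_0SG_0'+\Gamma(S),\qquad \mathcal A(S)=S_{11}-\Phi(S).
$$
We call $\Gamma$ the diffusion operator. For a gain $F\in\mathbb R^{m\times n}$ let
$$
K_F=\begin{bmatrix}I_n\\F\end{bmatrix},\qquad L_F=[-F\ \ I_m],\qquad E=[I_n\ \ 0],\qquad \Phi_F(\Sigma)=\Phi(K_F\Sigma K_F').
$$
The set of mean-square stabilizing gains is denoted by $\mathscr F$.

The weights are $Q\succ0$ and $R\succ0$, and $\Lambda=\mathrm{diag}(Q,R)$. Fix initial states $z_l$ with $Z=\sum_lz_lz_l'\succ0$. Let $J(F)$ be the sum over these initial states of $\mathcal E\sum_{k\ge0}(x_k'Qx_k+u_k'Ru_k)$ under $u_k=Fx_k$. The SLQR problem is to minimize $J$ over $\mathscr F$. The next lemma collects known facts; see \cite{damm,koning} and \cite[Lemmas 1, 3, 4 and Remark 1]{jz}.

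\begin{lemma}\label{lem:known}
Assume that $\mathscr F\neq\emptyset$.
\begin{description}
\item[(a)] $F\in\mathscr F$ if and only if (iff) the spectral radius of $\Phi_F$ is less than one. In that case the equations
$$
X_F=\Lambda+\Phi^\top(P_F),\qquad P_F=K_F'X_FK_F
$$
have a unique solution, $P_F\succeq Q$, and $J(F)=\ip{P_F}Z$.
\item[(b)] The GARE $P=X_{11}-X_{12}X_{22}^{-1}X_{21}$, with $X=\Lambda+\Phi^\top(P)$, has a unique solution $P\succ0$. The optimal gain is $F^*=-X_{22}^{-1}X_{21}\in\mathscr F$, and $P=P_{F^*}\preceq P_F$ for all $F\in\mathscr F$.
\item[(c)] From any $F^0\in\mathscr F$, the iteration $F^{i+1}=-(X_{F^i})_{22}^{-1}(X_{F^i})_{21}$ stays in $\mathscr F$ and converges to $F^*$.
\end{description}
\end{lemma}

The iteration in (c) is the model-based primal-dual algorithm of \cite{jz}. The linearization of the GARE at $P$ is the invertible map $I-\Phi_{F^*}^\top$. Hence $P$ and $F^*$ are smooth semialgebraic functions of $\Phi$ and the weights.

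\subsection{Experiments and learners}

Write $v_k=[x_k'\ u_k']'$. The data are those of \cite[Section 3.2]{jz}, with the expectations evaluated exactly.

\begin{definition}
An experiment is a triple $(F,\Xi,M)$ consisting of a gain $F$, a matrix $\Xi=\sum_lv_0^l(v_0^l)'\succ0$ and a horizon $M\in\{0,1,\dots,\infty\}$. The system is started from each state-input pair $v_0^l$, and $u_k=Fx_k$ is applied for $k\ge1$. The outcome is
$$
\widetilde S=\sum_l\sum_{k=0}^M\mathcal E[v_k^l(v_k^l)'],\qquad W=\sum_l\sum_{k=0}^M\mathcal E[v_k^l(v_{k+1}^l)'],
$$
or the report ``divergent'' if the first series diverges.
\end{definition}

\begin{lemma}\label{lem:exp}
A convergent experiment satisfies $W=\widetilde SG_0'K_F'$ and
\begin{equation}\label{Psi}
\widetilde S=\Xi+K_F\Psi K_F',\qquad \Psi=\sum_{0\le k<M}\Phi_F^k(\Phi(\Xi)).
\end{equation}
For $M=\infty$ the experiment converges iff $F\in\mathscr F$. Then $\widetilde S$ is the unique solution of $\widetilde S=\Xi+K_F\Phi(\widetilde S)K_F'$, it is an invertible linear function of $\Xi$, and
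\begin{equation}\label{balance}
\mathcal A(\widetilde S)=\Xi_{11}.
\end{equation}
\end{lemma}
{\bf Proof.} Let $\mathcal D(S)=K_F\Phi(S)K_F'$. The $k$th terms of the two series are $\mathcal D^k(\Xi)$ and $\mathcal D^k(\Xi)G_0'K_F'$, which gives the first assertion. The operators $\mathcal D$ and $\Phi_F$ are products of the same two maps in opposite orders, so they have the same spectral radius. Since $\mathcal D$ preserves the semidefinite order and $\Xi\succ0$, we have $\mathcal D^k(\Xi)\to0$ iff this radius is less than one. In that case $\widetilde S=(I-\mathcal D)^{-1}\Xi$, and the upper left block of $\widetilde S-\mathcal D(\widetilde S)=\Xi$ is (\ref{balance}). $\blacksquare$

One experiment thus gives $G_0=EW'\widetilde S^{-1}$, which settles the case of a known diffusion. For $M=\infty$ it also gives the single value
\begin{equation}\label{gamma}
\Gamma(\widetilde S)=\widetilde S_{11}-\Xi_{11}-G_0\widetilde SG_0'.
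\end{equation}

\begin{definition}\label{def:learner}
Fix $n,m,N$ and a gain $F^0$. Let $\mathscr C_N$ be the class of systems (\ref{sys}) with $F^0\in\mathscr F$. A learner with $\nu$ experiments draws a random seed and performs at most $\nu$ experiments. Its choices and its output are Borel functions of the seed and of what it has been told so far.
\begin{description}
\item[(i)] It identifies a class if, for every system in the class, it outputs $(G_0,\Gamma)$ with probability one.
\item[(ii)] It controls a class if, for every system in the class and all weights $Q,R\succ0$ announced after the last experiment, it outputs $F^*$ with probability one.
\end{description}
\end{definition}

{\bf Problem.} Find the least numbers $\kappa_{\rm id}$ and $\kappa_{\rm con}$ of experiments with which a learner identifies and controls $\mathscr C_N$, respectively.

\begin{remark}
We count moment matrices, not the sample paths needed to estimate them. A learner that keeps the individual paths has more information, and our lower bounds do not apply to it. Inexact moments are treated in Proposition \ref{prop:error}.
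\end{remark}

\section{Fully model-free primal-dual method}
\subsection{Problem reformulation}

For $F\in\mathscr F$, the primal variable of \cite{jz} is the accumulated second moment
$$
S(F)=K_F\Sigma_FK_F',\qquad \Sigma_F=(I-\Phi_F)^{-1}Z\succ0,
$$
obtained when the feedback also acts at time zero. All these matrices lie in the affine space
$$
\mathcal L=\{S\in\mathscr S_d:\ \mathcal A(S)=Z\}.
$$
We shall measure this space rather than the operator that defines it.

\begin{lemma}\label{lem:coord}
Let $F\in\mathscr F$. The map $S\mapsto(\mathcal A(S),L_FSE',L_FSL_F')$ is a bijection from $\mathscr S_d$ onto $\mathscr S_n\times\mathbb R^{m\times n}\times\mathscr S_m$. In particular $\dim\mathcal L=q$, and $S(F)$ is the only point of $\mathcal L$ with $L_FS=0$. Moreover, for all $S\in\mathscr S_d$,
\begin{equation}\label{adv}
\ip\Lambda S=\ip{P_F}{\mathcal A(S)}+2\ip{U_F}{L_FSE'}+\ip{V_F}{L_FSL_F'},
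\end{equation}
where $V_F=(X_F)_{22}\succ0$ and $U_F=(X_F)_{21}+(X_F)_{22}F$.
\end{lemma}
{\bf Proof.} The two spaces have the same dimension. If the last two components vanish, then $L_FS=0$, because $[E'\ L_F']$ is invertible. Hence $S=K_FS_{11}K_F'$ and $\mathcal A(S)=(I-\Phi_F)S_{11}$, which vanishes only for $S=0$. This proves the bijection and its two consequences.

Put $Y=\Lambda-\mathcal A^\top(P_F)=X_F-E'P_FE$. Then $K_F'YK_F=0$. Multiplying $Y$ on the right by $I_d=K_FE+[0\ I_m]'L_F$ and on the left by its transpose gives
$$
Y=L_F'U_FE+E'U_F'L_F+L_F'V_FL_F,
$$
which is (\ref{adv}). $\blacksquare$

Identity (\ref{adv}) is a form of the usual cost difference formula; compare \cite{fazel}. An affine basis of $\mathcal L$ can be measured in two ways.

\begin{proposition}\label{prop:basis}
\begin{description}
\item[(a)] Let $\Xi_0,\dots,\Xi_q\succ0$ be affinely independent with $(\Xi_j)_{11}=Z$. The outcomes $\widetilde S$ of the experiments $(F^0,\Xi_j,\infty)$ form an affine basis of $\mathcal L$.
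\item[(b)] For almost every $(F_0,\dots,F_q)\in\mathscr F^{q+1}$, the matrices $S(F_0),\dots,S(F_q)$ form an affine basis of $\mathcal L$.
\end{description}
\end{proposition}
{\bf Proof.} (a) Such $\Xi_j$ exist because the blocks $\Xi_{21}$ and $\Xi_{22}$ have $q$ free entries. By Lemma \ref{lem:exp}, the outcomes are affinely independent and lie in $\mathcal L$.

(b) The map $F\mapsto S(F)$ is rational, so it suffices to find one affinely independent tuple. We show that an affine function on $\mathcal L$ that vanishes at every $S(F)$ is zero. By Lemma \ref{lem:coord} it has the form $2\ip U{L_{F^0}SE'}+\ip V{L_{F^0}SL_{F^0}'}$. At $F=F^0+t\Delta$ its value is
$$
2t\ip U{\Delta\Sigma_F}+t^2\ip V{\Delta\Sigma_F\Delta'}.
$$
Dividing by $t$ and letting $t\to0$ gives $U=0$. Taking $\Delta$ of rank one then gives $V=0$. $\blacksquare$

\begin{theorem}\label{thm:sdp}
Let $S_0,\dots,S_q$ be an affine basis of $\mathcal L$. For all weights $Q,R\succ0$, the program
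\begin{equation}\label{sdp}
\min_{\alpha\in\mathbb R^{q+1}}\ \ip\Lambda S\quad\text{s.t.}\quad S=\sum_{j=0}^q\alpha_jS_j\succeq0,\qquad\sum_{j=0}^q\alpha_j=1,
\end{equation}
has a unique solution, and it satisfies $S_{21}S_{11}^{-1}=F^*$. Hence $\kappa_{\rm con}\le q+1$ for every $N$.
\end{theorem}
{\bf Proof.} Since $U_{F^*}=0$, identity (\ref{adv}) becomes
\begin{equation}\label{opt}
\ip\Lambda S=\ip P{\mathcal A(S)}+\ip{X_{22}}{L_{F^*}SL_{F^*}'}.
\end{equation}
For feasible $S$ the right side is at least $\ip PZ$, with equality iff $L_{F^*}S=0$. By Lemma \ref{lem:coord} this means $S=S(F^*)$. The last assertion follows from Proposition \ref{prop:basis}(a). $\blacksquare$

\begin{remark}
If an independent zero-mean white noise of covariance $Z\succ0$ is added to (\ref{sys}), then $S(F)$ is the steady-state second moment under $F$. Program (\ref{sdp}) uses neither $Z$ nor $W$. Therefore the steady-state second moments under $q+1$ generic stabilizing gains determine $F^*$, without a single transition being observed.
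\end{remark}

\subsection{Primal-dual algorithm}

The primal update uses only the lower block row of the dual variable $X_F$. Identity (\ref{adv}) recovers this row from the affine basis.

\begin{algorithm}
\caption{Fully Model-Free Primal-Dual Algorithm}
\begin{algorithmic}[1]
\State Measure $S_0,\dots,S_q$ once, as in Proposition \ref{prop:basis}(a). Choose $\varepsilon>0$ and set $i=0$.
\Repeat
\State Dual update: solve for $(\gamma,U,V)\in\mathbb R\times\mathbb R^{m\times n}\times\mathscr S_m$ the equations
\begin{equation}\label{dual}
\gamma+2\ip U{L_{F^i}S_jE'}+\ip V{L_{F^i}S_jL_{F^i}'}=\ip\Lambda{S_j},\qquad j=0,\dots,q.
\end{equation}
\State Primal update: $F^{i+1}=F^i-V^{-1}U$; $i\leftarrow i+1$.
\Until{$\|F^i-F^{i-1}\|\le\varepsilon$.}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
If $F^0\in\mathscr F$, then at every step (\ref{dual}) has the unique solution $(J(F^i),U_{F^i},V_{F^i})$. The gains are those of Lemma \ref{lem:known}(c), so they are stabilizing and converge to $F^*$.
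\end{theorem}
{\bf Proof.} Suppose that $F^i\in\mathscr F$. The stated triple solves (\ref{dual}) by (\ref{adv}). It is the only solution, because $(L_{F^i}SE',L_{F^i}SL_{F^i}')$ are affine coordinates on $\mathcal L$ and an affine function is determined by its values on an affine basis. Thus $F^{i+1}=-(X_{F^i})_{22}^{-1}(X_{F^i})_{21}$, and Lemma \ref{lem:known}(c) completes the induction. $\blacksquare$

Truncating the horizon and averaging over sample paths perturb the $S_j$. Small perturbations are harmless.

\begin{proposition}\label{prop:error}
There are $c,\eta_0>0$, depending on the system, the weights and the affine basis, with the following property. If each $S_j$ is replaced by a symmetric matrix within distance $\eta\le\eta_0$, then (\ref{sdp}) has a unique solution, and its gain $\hat F=S_{21}S_{11}^{-1}$ satisfies
$$
\hat F\in\mathscr F,\qquad\|\hat F-F^*\|\le c\eta,\qquad J(\hat F)-J(F^*)\le c\eta^2 .
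$$
\end{proposition}
{\bf Proof.} The square system (\ref{dual}) is nonsingular at $F^*$ with exact data. Nearby, its solution $(\hat\gamma,\hat U,\hat V)$ is therefore smooth in the gain and the data. Since $P_F\succeq P_{F^*}$, the derivative of $P_F$ vanishes at $F^*$. So the derivative of $U_F$ at $F^*$ is the invertible map $\Delta\mapsto X_{22}\Delta$. The implicit function theorem gives a gain $\hat F=F^*+O(\eta)$ at which $\hat U=0$.

On the affine hull of the perturbed data we then have $\ip\Lambda S=\hat\gamma+\ip{\hat V}{L_{\hat F}SL_{\hat F}'}$ with $\hat V\succ0$. By continuity this hull has exactly one point with $L_{\hat F}S=0$, and it has the form $K_{\hat F}\hat\Sigma K_{\hat F}'$ with $\hat\Sigma\succ0$. This point is the unique minimizer. The set $\mathscr F$ is open, and the cost bound follows from (\ref{opt}) with $S=S(\hat F)$. $\blacksquare$

\section{The minimal number of experiments}
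\subsection{Two counting tools}

The first tool shows that random experiments separate systems. It is the standard incidence count \cite{balan,rong}.

\begin{lemma}\label{lem:incidence}
Let $\mathcal T_y$ be linear maps on $\mathscr S_d$ of the same rank $c\ge1$, depending polynomially on a point $y$ of a semialgebraic set $\mathcal Y$. If $\dim\mathcal Y<\nu c$, then for almost every $(S_1,\dots,S_\nu)$ no $y\in\mathcal Y$ satisfies $\mathcal T_yS_1=\dots=\mathcal T_yS_\nu=0$.
\end{lemma}
{\bf Proof.} The set of solutions $(y,S_1,\dots,S_\nu)$ has dimension at most $\dim\mathcal Y+\nu(\dim\mathscr S_d-c)$. This is less than $\nu\dim\mathscr S_d$, so its projection is null. $\blacksquare$

The second tool produces systems that a learner cannot separate. For $j\ge1$, call a compact semialgebraic set $\mathcal Z$ a \emph{$j$-cycle} if it is the disjoint union of a nonempty smooth $j$-manifold $\mathcal Z^\circ$ without boundary and a closed semialgebraic set of dimension at most $j-2$. A \emph{query} is a continuous semialgebraic function $\mu:\mathcal Z\to(-\infty,\infty]$ that is smooth on $\mathcal Z^\circ$ wherever it is finite. A \emph{strategy} chooses each query as an arbitrary function of the previous answers.

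\begin{lemma}\label{lem:cycle}
Let $\mathcal Z$ be a $j$-cycle and let $\mathcal N\subset\mathcal Z^\circ$ be a null set. For every strategy with at most $j$ queries, two distinct points of $\mathcal Z^\circ\setminus\mathcal N$ give the same answers.
\end{lemma}
{\bf Proof.} We use induction on $j$. Adding constant queries, we may assume that there are exactly $j$. Let $\mu$ be the first.

Suppose that the differential of $\mu$ vanishes on $\mathcal Z^\circ$ wherever $\mu$ is finite. Then each finite level set is open and closed in $\mathcal Z^\circ$, so $\mu$ is constant on each component of $\mathcal Z^\circ$. Replace $\mathcal Z$ by the closure of one component, which is again a $j$-cycle. Replace $\mu$ by a nonconstant coordinate function, and leave the later queries as they were. Points that the new strategy does not separate are not separated by the old one. We may therefore assume that $\mu$ is finite with nonzero differential at some point of $\mathcal Z^\circ$.

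If $j=1$, then $\mathcal Z=\mathcal Z^\circ$ is a union of circles, and $\mu$ is nonconstant on one of them. Every value strictly between the minimum and the maximum on that circle is taken at least twice. The finite values of $\mu$ on $\mathcal N$ form a null set, so we can choose such a value outside $\mu(\mathcal N)$.

If $j\ge2$, then $\mu(\mathcal Z^\circ)$ contains an interval. Almost every $t$ in this interval has three properties:
\begin{itemize}
\item $t$ is a regular value of $\mu$ on $\mathcal Z^\circ$, by Sard's theorem;
\item $\mu^{-1}(t)\setminus\mathcal Z^\circ$ has dimension at most $j-3$, since $\mathcal Z\setminus\mathcal Z^\circ$ is semialgebraic of dimension at most $j-2$;
\item $\mathcal N$ meets the manifold $\mu^{-1}(t)\cap\mathcal Z^\circ$ in a null set, by Fubini's theorem in submersion charts.
\end{itemize}
For such $t$ the level set $\mu^{-1}(t)$ is a $(j-1)$-cycle. Apply the induction hypothesis to the strategy that follows the answer $t$. $\blacksquare$

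We apply this to a family of plants. Let $1\le\rho\le n$, $p=\rho d$ and $1\le s<p$. Take $A=0$, $B=0$ and $s$ channels whose matrices $G_i$ vanish below row $\rho$. Let $g_i\in\mathbb R^p$ list the entries of the first $\rho$ rows of $G_i$. The operator $\Phi=\Gamma$ is a linear function of
$$
H=\sum_{i=1}^sg_ig_i'\in\mathcal H_s^p,
$$
so we speak of the system $H$. If $H$ is small, it is stabilized by $F^0$. Null sets refer to the manifold of matrices of rank $s$.

\begin{proposition}\label{prop:twins}
Suppose that $\nu\rho(\rho+1)/2\le\dim\mathcal H_s^p$. For every deterministic learner with $\nu$ experiments, every null set $\mathcal N$ and every $\varepsilon>0$, there are two distinct systems $H,\bar H\notin\mathcal N$, of rank $s$ and trace less than $\varepsilon$, that give the same outcomes.
\end{proposition}
{\bf Proof.} We may assume that $\nu\ge1$. We may also assume that all horizons are positive, since $M=0$ gives the same outcome for all $H$. In this family $W=0$, and the matrix $\Psi$ in (\ref{Psi}) is supported on its leading $\rho\times\rho$ block. Choose a basis $(Y_a)$ of $\mathscr S_\rho$ consisting of positive definite matrices, padded with zeros to order $n$. An experiment is equivalent to the $\rho(\rho+1)/2$ numbers
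$$
\mu_a(H)=\sum_{0\le k<M}\ip{Y_a}{\Phi_F^k(\Phi(\Xi))}\in[0,\infty].
$$
For finite $M$ these are polynomials. For $M=\infty$ they are finite and rational on the open set where $F$ is stabilizing, and they are infinite elsewhere. They are lower semicontinuous, being sums of nonnegative polynomials, and hence continuous. Thus the learner makes at most $D=\dim\mathcal H_s^p$ scalar queries, and $D\ge p\ge2$.

The first query $\mu$ satisfies $\mu(0)=0$ and
$$
\mu(H)\ge\ip{Y_1}{\Phi(\Xi)}\ge c\Tr H
$$
for some $c>0$, because $\Xi\succ0$. For $0<t<c\varepsilon$, the level set $\mu^{-1}(t)$ is therefore compact, lies in $\{\Tr H<\varepsilon\}$, and meets every ray of the cone $\mathcal H_s^p$. The matrices of rank less than $s$ form a set of dimension $D-(p-s+1)\le D-2$. As in the last paragraph of the proof of Lemma \ref{lem:cycle}, for almost every such $t$ the level set is a $(D-1)$-cycle in which $\mathcal N$ is null. At most $D-1$ queries remain, so Lemma \ref{lem:cycle} applies. $\blacksquare$

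\subsection{Control versus identification}

Take $\rho=1$ in the above family, so that
\begin{equation}\label{family}
\Phi(S)=\ip HSe_1e_1',\qquad H\in\mathcal H_s^d .
\end{equation}
The next lemma explains the role of $m$. With at most $m$ channels, the optimal gains determine a generic small system of this form.

\begin{lemma}\label{lem:gains}
Let $H$ and $\bar H$ be systems (\ref{family}) of trace less than one, with $H_{21}\ne0$, $\rank H_{22}=\rank H$ and $\rank\bar H_{22}=\rank\bar H$. If they have the same optimal gain for $Q=I$ and every $R\succ0$, then $H=\bar H$.
\end{lemma}
{\bf Proof.} Let $F$ be the common optimal gain. Put $h=e_1'H_{11}e_1<1$ and $\sigma=e_1'Pe_1$, and use bars for the second system. By Lemma \ref{lem:known}(b), $(\Lambda+\sigma H)K_F=E'P$. The lower block and the upper left entry of this equation give
\begin{align}
\sigma(H_{21}+H_{22}F)&=-RF=\bar\sigma(\bar H_{21}+\bar H_{22}F),\label{g1}\\
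\sigma(1-h-e_1'H_{12}Fe_1)&=1=\bar\sigma(1-\bar h-e_1'\bar H_{12}Fe_1).\label{g2}
\end{align}
The zero gain is stabilizing, so $1\le\sigma\le1/(1-h)$.

Take $R=tR_0$ and let $t\to\infty$. Then $F\to0$, $\sigma\to1/(1-h)$, $\bar\sigma\to1/(1-\bar h)$ and
\begin{equation}\label{g3}
tF\to-R_0^{-1}H_{21}/(1-h).
\end{equation}
The limit of (\ref{g1}) gives $\bar H_{21}=\theta H_{21}$ with $\theta=(1-\bar h)/(1-h)>0$.

Now (\ref{g2}) shows that $\sigma=\theta\bar\sigma$ for every $R$, and then (\ref{g1}) gives $(\bar H_{22}-\theta H_{22})F=0$. As $R_0$ varies, the columns of the limits (\ref{g3}) span $\mathbb R^m$. Hence $\bar H_{22}=\theta H_{22}$.

The rank conditions say that $H_{11}=H_{12}H_{22}^\dagger H_{21}$, where $\dagger$ denotes the pseudoinverse, and likewise for $\bar H$. Therefore $\bar H=\theta H$. Adding $\bar h=\theta h$ to $1-\bar h=\theta(1-h)$ gives $\theta=1$. $\blacksquare$

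\begin{theorem}\label{thm:count}
For all $n,m,N\ge1$ and every $F^0$, the least numbers of experiments in the sense of Definition \ref{def:learner} are
$$
\kappa_{\rm con}=\delta(\min\{N,m\})+1,\qquad\kappa_{\rm id}=\delta(\min\{N,n+m-1\})+1 .
$$
\end{theorem}
{\bf Proof.} {\bf Step 1: upper bounds.} Perform $\nu$ experiments $(F^0,\Xi_j,\infty)$, with the $\Xi_j$ drawn independently from a density on the positive definite cone. By Lemma \ref{lem:exp}, the outcomes $\widetilde S_j$ have a joint density. The learner obtains $G_0$ and, by (\ref{gamma}), the values $\Gamma(\widetilde S_j)$.

If $\nu=d(d+1)/2=\delta(d-1)+1$, then the $\widetilde S_j$ are almost surely a basis of $\mathscr S_d$, and $\Gamma$ is determined.

Now let $N<d-1$ and $\nu=\delta(N)+1$. For a fixed $y\in\mathbb R^n$, the matrix $H_y=\sum_{i=1}^NG_i'yy'G_i$ belongs to $\mathcal H_N^d$, and the numbers $\ip{H_y}{\widetilde S_j}=y'\Gamma(\widetilde S_j)y$ are known. Apply Lemma \ref{lem:incidence} with $c=1$ to the functionals $\ip{H-H_y}{\cdot}$, where $H\in\mathcal H_N^d\setminus\{H_y\}$. It shows that almost surely no other element of $\mathcal H_N^d$ produces these numbers. The finitely many choices $y=e_a+e_b$ determine $\Gamma$.

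This proves the upper bound for $\kappa_{\rm id}$. The one for $\kappa_{\rm con}$ follows, since $\kappa_{\rm con}\le\min\{\kappa_{\rm id},q+1\}$ by Theorem \ref{thm:sdp}.

{\bf Step 2: lower bound for identification.} Let $s=\min\{N,d-1\}$, and suppose that a learner identifies $\mathscr C_N$ with $\delta(s)$ experiments. Choose $\varepsilon<1$ so small that all systems (\ref{family}) of trace less than $\varepsilon$ are stabilized by $F^0$. By Fubini's theorem, there is a seed for which the learner fails only on a null set $\mathcal N$ of these systems. Proposition \ref{prop:twins} gives two distinct systems outside $\mathcal N$ with the same outcomes. They receive the same output but have different diffusion operators, a contradiction.

{\bf Step 3: lower bound for control.} Let $s=\min\{N,m\}$, and suppose that a learner controls $\mathscr C_N$ with $\delta(s)$ experiments. Choose $\varepsilon$ as in Step 2. By Fubini's theorem, there are a seed and a null set $\mathcal N$ outside which the output is correct for $Q=I$ and all rational $R\succ0$. Since $s\le m$, the matrices of rank $s$ with $H_{21}=0$ or $\rank H_{22}<s$ form a null set, which we add to $\mathcal N$.

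Proposition \ref{prop:twins} gives distinct $H,\bar H\notin\mathcal N$ with the same outcomes. Their optimal gains agree for all rational $R\succ0$, and by continuity for all $R\succ0$. This contradicts Lemma \ref{lem:gains}. $\blacksquare$

\begin{remark}
With many channels, a deterministic learner needs $m(n-1)$ experiments even for a rough approximation. Let $N\ge d$, $F^0=0$, $Q=I$ and $R=I$. In (\ref{family}) take $H_{11}=I/2$, $H_{22}=I/2$ and $H_{21}=Y$, where $Ye_1=0$ and $Y$ has spectral norm at most $1/2$. Equations (\ref{g1}) and (\ref{g2}) give $\sigma=2$ and $F^*=-Y$. By (\ref{Psi}), an outcome depends on $Y$ only through $\ip Y{\Xi_{21}}$. Answer every experiment as if $Y=0$. After fewer than $m(n-1)$ experiments, some pair $\pm Y$ of spectral norm $1/2$ is consistent with all answers. For one of these two systems the output misses $F^*$ by at least $1/2$.
\end{remark}

\subsection{A single multiplicative noise}

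For $N=1$, Theorem \ref{thm:count} gives $n+m+1$, and the hard systems have $\rank[C\ D]=1$. A diffusion of higher rank is easier to learn. To see this we must bound the set of competitors that agree with it on many quadratic forms.

\begin{lemma}\label{lem:pencil}
Let $G\in\mathbb R^{\rho\times d}$ have rank $\rho<d$. For $\bar G\in\mathbb R^{\rho\times d}$ of rank $\rho$, let $c(\bar G)$ be the rank of the linear map $S\mapsto\bar GS\bar G'-GSG'$ on $\mathscr S_d$. Then for every $c$,
$$
\dim\{\bar G:\ c(\bar G)=c\}\le\frac{2d}{\rho+1}\,c .
$$
\end{lemma}
{\bf Proof.} {\bf Step 1: square matrices.} For an invertible real $e\times e$ matrix $T$, let $f(T)$ be the dimension of $\{Y\in\mathscr S_e:\ T'YT=Y\}$. We claim that
\begin{equation}\label{square}
\dim\{T:\ f(T)=f\}\le e^2+e-2f .
\end{equation}
We use the Kronecker--Weierstrass classification \cite[Chapter XII]{gantmacher}. It says that every pair of complex symmetric $e\times e$ matrices is congruent to a canonical pair, and that the canonical pairs form finitely many algebraic families, each parametrized by at most $e$ eigenvalues.

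Subdivide the families so that the stabilizer in $GL_e(\mathbb C)$ has constant dimension $b$ on each. The orbits through such a family fill a set of dimension at most $e+e^2-b$. Hence the set of triples $(T,Y_1,Y_2)$ with $T$ invertible, $T'Y_1T=Y_1$ and $T'Y_2T=Y_2$ has complex dimension at most $e^2+e$. The same bound holds for the real dimension of its real points. The fiber over $T$ has dimension $2f(T)$, and (\ref{square}) follows.

{\bf Step 2: reduction to the uncontrollable part.} After a change of basis in $\mathbb R^d$, assume that $G=[I_\rho\ 0]$, and write $\bar G=[T_0\ T_1]$. Passing to the adjoint, $c(\bar G)=\rho(\rho+1)/2-f$, where $f$ is the dimension of the space of $Y\in\mathscr S_\rho$ with
\begin{equation}\label{fix}
\bar G'Y\bar G=\mathrm{diag}(Y,0).
\end{equation}
Since $\bar G'$ is injective, (\ref{fix}) implies that $YT_1=0$, and that $YT_0x=0$ whenever $Yx=0$. So $\ker Y$ contains the controllable subspace $\mathcal C$ of the pair $(T_0,T_1)$.

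Let $e$ be the codimension of $\mathcal C$, and let $T$ be the map induced by $T_0$ on $\mathbb R^\rho/\mathcal C$. It is invertible because $\bar G$ is onto. The solutions of (\ref{fix}) are exactly the $T$-invariant symmetric forms on this quotient. Thus $f=f(T)\le e(e+1)/2$, which gives $e\ge2f/(\rho+1)$.

{\bf Step 3: counting.} The subspace $\mathcal C$ has $e(\rho-e)$ parameters. In a basis adapted to $\mathcal C$, the first $\rho-e$ rows of $\bar G$ have $(\rho-e)d$ entries, and the remaining rows are determined by $T$. By (\ref{square}), the matrices $\bar G$ with given $e$ and $f$ form a set of dimension at most
\begin{align*}
e(\rho-e)+(\rho-e)d+e^2+e-2f&=\rho d-e(d-\rho-1)-2f\\
&\le\rho d-\frac{2d}{\rho+1}f=\frac{2d}{\rho+1}\,c .
\end{align*}
The inequality uses $d\ge\rho+1$ and $e\ge2f/(\rho+1)$. $\blacksquare$

\begin{theorem}\label{thm:single}
Let $1\le\rho\le n$. The least number of experiments with which a learner identifies the systems in $\mathscr C_1$ with $\rank[C_1\ D_1]=\rho$ is
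$$
\left\lfloor\frac{2(n+m)}{\rho+1}\right\rfloor+1 .
$$
In particular, if $\rho=n$ and $m\le n/2+1$, three random experiments almost surely determine $A$, $B$, $\pm[C_1\ D_1]$ and all optimal gains.
\end{theorem}
{\bf Proof.} Write $G=G_1$. The operator $\Gamma$ determines $G$ up to sign. Indeed, if $\bar G$ has the same operator, then $\bar Gv=\pm Gv$ for every $v$, and $\mathbb R^d$ is not a union of two proper subspaces.

Let $\nu>2d/(\rho+1)$ and perform the random experiments from Step 1 of Theorem \ref{thm:count}. A competitor $\bar G$ must satisfy $\bar G\widetilde S_j\bar G'=G\widetilde S_jG'$ for all $j$. Since $\widetilde S_1\succ0$, it has the same column space as $G$. We may thus regard both as $\rho\times d$ matrices of rank $\rho$. By Lemma \ref{lem:pencil}, the matrices with $c(\bar G)=c\ge1$ form a set of dimension less than $\nu c$. By Lemma \ref{lem:incidence}, almost surely none of them fits the data. Hence $\Gamma$ is determined.

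Conversely, let $\nu\le2d/(\rho+1)$. Then $\nu\rho(\rho+1)/2\le\rho d=\dim\mathcal H_1^{\rho d}$. Repeat Step 2 of Theorem \ref{thm:count}, using Proposition \ref{prop:twins} with $s=1$ and adding the systems with $\rank G<\rho$ to the null set. Distinct matrices $H$ have distinct diffusion operators by the first paragraph, so identification fails. $\blacksquare$

\begin{remark}
The rank $\rho$ need not be known beforehand, since it is the rank of $\Gamma(\widetilde S_1)$. The upper bounds for few channels in Theorems \ref{thm:count} and \ref{thm:single} assert that a polynomial system determines $\Gamma$. Unlike Section 3, they do not come with an efficient algorithm.
\end{remark}

\subsection{Known drift and known weights}

The lower bound of Theorem \ref{thm:count} uses special plants and many weights. We now show that neither is needed when $m<n$, the horizon is infinite and the number of channels is unrestricted.

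Fix $G_0$ and $F^0$ with $A+BF^0$ Schur stable. Consider the operators $\Phi$ of all systems with drift $G_0$ that are stabilized by $F^0$, and let $\Omega$ be the interior of this set in the space of linear maps $\mathscr S_d\to\mathscr S_n$. The diffusion operators form a convex cone, which is a linear image of the positive semidefinite cone of order $nd$. This cone contains the maps $S\mapsto(v'Sv)yy'$, and these span the whole space. Hence $\Omega$ is nonempty and semialgebraic.

\begin{theorem}\label{thm:generic}
Let $m<n$, and let the learner know $G_0$, $F^0$ and the weights $Q,R\succ0$ in advance. Draw $\Phi$ from a density on $\Omega$, independently of the seed. If the learner performs at most $q$ experiments, all with $M=\infty$, then it outputs $F^*$ with probability zero.
\end{theorem}
{\bf Proof.} Condition on the seed. We may assume that there are exactly $q$ experiments. Since $G_0$ is known, $W$ adds nothing to $\widetilde S$. Let $\mathcal V_j$ be the span of the matrices $\widetilde S$ returned by the first $j$ experiments. Let $\mathcal X_j$ be the affine space of operators that agree with $\Phi$ on $\mathcal V_j$, and put $\mathcal K_j=\mathcal V_j\cap\ker\mathcal A$. By (\ref{balance}), all three spaces are determined by the outcomes. Finally, put
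$$
\pi(S)=L_{F^*}SL_{F^*}'\in\mathscr S_m,\qquad b=\dim\mathscr S_m=q-mn .
$$

{\bf Step 1: given the first $j$ outcomes, $\Phi$ has a density on $\mathcal X_j$.} We use induction on $j$. Let $(F,\Xi,\infty)$ be the next experiment, and let $\mathcal O$ be the open subset of $\mathcal X_j\cap\Omega$ on which it converges. Conditioning on divergence, when this has positive probability, preserves absolute continuity. On $\mathcal O$ the outcome $\widetilde S$ is a rational function of $\Phi$, so its differential has constant rank off a closed null set. By Lemma \ref{lem:exp}, its level set through $\Phi$ is $\mathcal O\cap\mathcal X_{j+1}$. The constant rank theorem and Fubini's theorem give the claim.

{\bf Step 2: the differential of $F^*$ on $\mathcal X_j$ has rank $mn-\dim(\mathcal K_j\cap\ker\pi)$.} Fix $S\in\ker\mathcal A\cap\ker\pi$ and differentiate (\ref{opt}) in a direction $\dot\Phi$. If $\dot F$ is the derivative of $F^*$, we obtain
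$$
2\ip{X_{22}\dot F}{L_{F^*}SE'}=-\ip P{\dot\Phi(S)} .
$$
By Lemma \ref{lem:coord}, as $S$ ranges over $\ker\mathcal A\cap\ker\pi$, the left side runs exactly once through all linear functionals of $\dot F$. The directions tangent to $\mathcal X_j$ are the maps $\dot\Phi$ that vanish on $\mathcal V_j$. Since $P\ne0$, the right side vanishes for all of them iff $S\in\mathcal V_j$. So the annihilator of the image of the differential is isomorphic to $\mathcal K_j\cap\ker\pi$.

{\bf Step 3: almost surely, $\pi$ is injective on $\mathcal K_j$ whenever $\dim\mathcal K_j\le b$.} We have $\mathcal K_0=0$, and each experiment raises $\dim\mathcal K_j$ by at most one. Fix the first $j$ outcomes, with $\dim\mathcal K_j<b$. Let $\mathcal B\subset\mathcal O$ be the set of $\Phi$ for which $\pi$ is injective on $\mathcal K_j$ but not on $\mathcal K_{j+1}$. This set is semialgebraic, so by Step 1 it suffices to show that it has no interior in $\mathcal X_j$.

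Suppose that it has. By Step 2, $F^*$ is a submersion on $\mathcal B$. We can therefore choose an interior point $\Phi$ at which $\Delta=F-F^*$ has rank $m$. Since $\mathcal K_{j+1}\ne\mathcal K_j$, we have $\widetilde S\notin\mathcal V_j$, and there is $S^0\in\mathcal V_j$ with $\mathcal A(S^0)=\Xi_{11}$. The same $S^0$ serves throughout $\mathcal X_j$, and $\mathcal K_{j+1}=\mathcal K_j+\mathbb R(\widetilde S-S^0)$. Thus, on $\mathcal B$,
\begin{equation}\label{bad}
\pi(\widetilde S-S^0)\in\pi(\mathcal K_j).
\end{equation}

Since $\Delta$ has rank $m$ and $\dim\mathcal K_j<b$, there is $\Sigma\in\mathscr S_n$ with $\Delta\Sigma\Delta'\notin\pi(\mathcal K_j)$. Since $m<n$, there is $x\ne0$ with $\Delta x=0$. By (\ref{opt}) with $S=K_Fxx'K_F'$,
$$
\ip P{(I-\Phi_F)(xx')}=x'K_F'\Lambda K_Fx>0 .
$$
Adding a multiple of $xx'$ to $\Sigma$ does not change $\Delta\Sigma\Delta'$. So we may assume that $Y=(I-\Phi_F)\Sigma$ satisfies $\ip PY=0$.

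Take a linear functional $\ell$ that vanishes on $\mathcal V_j$ and has $\ell(\widetilde S)=1$. For small $t$, the operator $\Phi_t=\Phi+t\,\ell(\cdot)Y$ lies in $\mathcal B$. Because $\Phi_t^\top(P)=\Phi^\top(P)$, the solution of the GARE, the gain $F^*$ and the map $\pi$ do not depend on $t$. The outcome is $\widetilde S_t=\Xi+K_F\Psi_tK_F'$ with $\Psi_t=\Phi_t(\widetilde S_t)$. Differentiation at $t=0$ gives $\dot\Psi=Y+\Phi_F(\dot\Psi)$, that is, $\dot\Psi=\Sigma$. Differentiating (\ref{bad}) now yields $\Delta\Sigma\Delta'\in\pi(\mathcal K_j)$, a contradiction.

{\bf Step 4: conclusion.} Every returned matrix satisfies $\mathcal A(\widetilde S)=\Xi_{11}\ne0$, so $\dim\mathcal K_q\le q-1$. If $\dim\mathcal K_q\le b$, then $\pi$ is injective on $\mathcal K_q$ by Step 3. Otherwise some $\mathcal K_j\subset\mathcal K_q$ has dimension exactly $b$, and Step 3 shows that $\pi$ maps it onto $\mathscr S_m$. In both cases, almost surely,
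$$
\dim(\mathcal K_q\cap\ker\pi)\le q-1-b=mn-1 .
$$
By Step 2, the differential of $F^*$ on $\mathcal X_q$ is almost surely nonzero at $\Phi$. The points of $\mathcal X_q\cap\Omega$ at which this differential is nonzero and $F^*$ equals the learner's output form a null set. Step 1 completes the proof. $\blacksquare$

\section{Illustrative example}

The following computation is exact and can be checked by hand. Let
$$
x_{k+1}=\tfrac12x_k+u_k+\tfrac12x_kw_k,\qquad F^0=0,\qquad Z=1 .
$$
Here $q+1=3$. The initial matrices
$$
\Xi_0=\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad\Xi_1=\begin{bmatrix}1&0\\0&2\end{bmatrix},\qquad\Xi_2=\begin{bmatrix}1&1/2\\1/2&1\end{bmatrix}
$$
give the outcomes
$$
S_0=\begin{bmatrix}4&0\\0&1\end{bmatrix},\qquad S_1=\begin{bmatrix}6&0\\0&2\end{bmatrix},\qquad S_2=\begin{bmatrix}5&1/2\\1/2&1\end{bmatrix}.
$$
Their affine hull is the plane $S_{11}=2+2S_{21}+2S_{22}$.

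Let $Q=5/8$ and $R=1$. The first dual update gives $(\gamma,U,V)=(5/4,5/8,9/4)$, so $F^1=-5/18$. On the plane, the cost equals $1+2L_{F}SL_{F}'$ with $F=-1/4$. Hence (\ref{sdp}) returns $F^*=-1/4$ and $J(F^*)=1$, in agreement with the solution $P=1$ of the GARE.

The arm model simulated in \cite{jz} has $n=6$ and $m=N=2$. For these dimensions Algorithm 1 uses $16$ experiments, which is minimal over $\mathscr C_2$ by Theorem \ref{thm:count}. The number stays at $16$ if further noise channels are present, while the number needed for identification rises to $36$ once $N\ge7$.

\section{Conclusion}

We have determined how many exact measurements of $(\widetilde S,W)$ replace knowledge of the diffusion in primal-dual SLQR design, given a stabilizing gain and weights announced after the experiments. Up to $m$ noise channels, finding the optimal gains takes as many experiments in the worst case as identifying the system. Further channels add nothing, because the primal variables lie in an affine space of dimension $mn+m(m+1)/2$ that can be measured directly. Two questions remain open here. One is the count for a generic system with an intermediate number of channels, between Theorems \ref{thm:single} and \ref{thm:generic}. The other is the exact worst-case count for few channels when the weights are known in advance.

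\end{document}
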